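# Sharp Penalty Levels for the Minimum Description Length Risk Bound of Lasso With Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Barron and Cover's theory bounds the risk of a minimum description length (MDL) estimator by the redundancy of its code. Kawakita and Takeuchi obtained such a bound for lasso with column normalization in random design. Their theorem requires Gaussian covariates, and its risk is conditioned on a typical set. We remove both restrictions and determine the smallest valid penalty to first order. For a Rényi loss truncated at level $B$, we prove that risk is at most redundancy for every covariate distribution, every regression function and every sample size, provided that the regularization constant exceeds $(1+o(1))B(\frac23\log m)^{3/2}$, where $m$ is the number of features. The squared Hellinger distance is covered with $B=2$. Both the exponent $3/2$ and the leading constant are optimal, and no penalty level suffices without truncation. A fourth moment condition on the individual features restores the order $\sqrt{\log m}$. For Gaussian covariates we also find the optimal penalty level for the untruncated Rényi divergence. It is smaller than the known level for every order $\lambda$, and it equals $\sqrt{2\log m}$ for $\lambda\le3/4$.**

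***Index Terms*— Lasso, MDL principle, random design, redundancy, distribution-free risk bound, minimal penalty.**

## I. Introduction

Barron and Cover's theory (BC theory) [2] supports the MDL principle through the inequality

$$\text{statistical risk}\ \le\ \text{redundancy}.\tag{1}$$

Chatterjee and Barron [6] carried it over to penalized likelihood methods, including lasso in fixed design. Kawakita and Takeuchi [9] treated random design. They call an estimator *BC-proper* if its criterion is a codelength and it satisfies (1). Their main theorem [9, Theorem 6] shows that lasso with column normalization is BC-proper for Gaussian covariates, up to a remainder term and conditionally on a typical set. They list non-Gaussian covariates as an open problem.

We determine when the same estimator satisfies (1) with no assumption on the covariate distribution. The answer is that the regularization constant must grow like $(\log m)^{3/2}$, and we find the leading constant. We also determine the optimal constant in the Gaussian setting of [9].

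### A. Risk Bounds for Lasso

Table I compares the results. The regularization constant $\mu$ and the losses are defined in Section II.

TABLE I. BOUNDS OF THE FORM (1) FOR LASSO

| result | covariates | loss | level of $\mu$ | form of (1) |
|---|---|---|---|---|
| [6] | fixed | in-sample Rényi | $\sqrt{2\log4m}$ | exact |
| [9] | Gaussian | Rényi | $\sqrt{\frac{8+\lambda}{4(1-\lambda)}\log4m}$ | conditional, with remainder |
| Theorems 1, 2 | arbitrary | truncated Rényi | $B(\frac23\log m)^{3/2}$, optimal | exact |
| Theorem 3 | bounded marginal kurtosis | truncated Rényi | $O(\sqrt{\log m})$ | with remainder |
| Theorems 4, 5 | Gaussian | Rényi | $\kappa_\lambda\sqrt{2\log m}$, optimal | exact |

Later work on BC theory for regression [12] uses codes that do not depend on the covariates, which excludes column normalization. Out-of-sample bounds for lasso such as [3], [7] need no eigenvalue condition, but they restrict the size of the covariates. Distribution-free bounds are known for truncated least squares [8], [11] and for greedy selection from an empirically normalized dictionary [1]. Those bounds are driven by the number of fitted terms, and they do not concern lasso or its redundancy.

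For Gaussian covariates, the closest work besides [9] is the optimistic-rate inequality of Zhou, Koehler, Sutherland and Srebro [14]. Our Theorem 4 follows their use of Gordon's inequality, and the function $\psi_\kappa$ below is implicit in their bound. Their multiplicative error $1+O(n^{-1/2})$ also acts on the noise variance, so it costs order $\sqrt n$ in codelength. We reduce this cost to a constant, obtain an unconditional risk bound and prove a converse. Minimal penalties for the in-sample error of lasso were studied by Bellec [4].

### B. Organization of the Paper

Section II gives the definitions, and Section III explains the obstacle to extending [9]. Section IV states the tools and the theorems. The proofs are collected in Section V. The Appendix states the two Gaussian inequalities that we quote.

## II. Lasso as an MDL Estimator

Let $x_1,\dots,x_n\in\mathbb R^m$ be i.i.d. with distribution $q_*$, and let $y_i=f(x_i)+\upsilon_i$. Here $f$ is measurable, and the $\upsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the covariates. The variance is known, so we rescale to $\sigma=1$. The model is $p_\theta(y|x)=N(y|x^T\theta,1)$. We call $f$ *linear* if $f(x)=x^T\theta^*$.

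Write $Y,F,\Upsilon$ for the vectors $(y_i),(f(x_i)),(\upsilon_i)$. Let $X$ be the design matrix, with columns $X_j$. Put

$$a_j=\|X_j\|,\qquad N(\theta)=\sum_{j=1}^m a_j|\theta_j|,$$

where $\|\cdot\|$ is the Euclidean norm. For $\mu>0$, lasso with column normalization is

$$\hat\theta\in\arg\min_\theta\Big\{\tfrac12\|Y-X\theta\|^2+\mu N(\theta)\Big\}.$$

Ties are broken by minimizing $|\theta_1|$, then $|\theta_2|$, and so on. This selects one point, since the midpoint of two survivors would be preferred to both. The selection is semialgebraic and hence measurable. Comparison with $\theta=0$ gives

$$N(\hat\theta)\le\|Y\|^2/(2\mu).\tag{2}$$

The penalty is $\mu N(\theta)+\nu$, where the constant $\nu$ does not affect $\hat\theta$. In the notation of [9, Lemma 3], $\mu_1=\sqrt n\,\mu/\sigma$ and $\mu_2=\nu$. Let $p_2(y^n|x^n)=p_{\hat\theta}(y^n|x^n)e^{-\mu N(\hat\theta)-\nu}$. Its regret and redundancy are

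$$\mathrm{Reg}=\log\frac{p_*(y^n|x^n)}{p_2(y^n|x^n)}=\min_\theta\Big\{\frac{\|Y-X\theta\|^2-\|\Upsilon\|^2}{2}+\mu N(\theta)\Big\}+\nu,\qquad \mathrm{Red}=E[\mathrm{Reg}].$$

For every $\theta$ that depends only on $X$,

$$E[\mathrm{Reg}|X]\le\tfrac12\|X\theta-F\|^2+\mu N(\theta)+\nu.\tag{3}$$

The function $p_2(\cdot|x^n)$ is a sub-probability density for every $x^n$ if

$$\mu\ge\sqrt{2\log4m},\qquad \nu\ge\log2.\tag{4}$$

The argument is from [6] and is recalled in Section V-B. All our risk bounds are stated under conditions that imply (4).

Fix $\lambda\in(0,1)$ and put $\beta=1-\lambda$. Let $E_q$ denote expectation over a fresh $x=(x^{(1)},\dots,x^{(m)})\sim q_*$, and put $t_\theta(x)=x^T\theta-f(x)$. The Rényi divergence at the point $x$ is $\lambda t_\theta(x)^2/2$. We use the losses

$$d_\lambda(\theta)=-\frac1\beta\log E_q e^{-\lambda\beta t_\theta^2/2},\qquad \ell_{\lambda,B}(\theta)=E_q\min\{\lambda t_\theta^2/2,\,B\}.$$

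The first is the loss of [9]. They are related by

$$\mathscr H_\lambda(\theta):=\frac{1-e^{-\beta d_\lambda(\theta)}}{\beta}\le\ell_{\lambda,1/\beta}(\theta).\tag{5}$$

The quantity $\mathscr H_\lambda$ is a multiple of the single-sample $\alpha$-divergence, and $\mathscr H_{1/2}$ is the squared Hellinger distance. Also, $\mathscr H_\lambda/d_\lambda\to1$ as $d_\lambda\to0$.

Throughout, $\varphi$ and $\bar\Phi$ denote the standard normal density and upper tail.

## III. Barron and Cover's Theory in Random Design

BC theory needs a code that is fixed before the covariates are seen, whereas the penalty depends on the norms $a_j$. In [9] the two are reconciled on the typical set where $|a_j^2/Ea_j^2-1|\le\epsilon$ for all $j$. For centered Gaussian $q_*$ and linear $f$, the conditional expectation of $nd_\lambda(\hat\theta)$ on that set is bounded by that of $\mathrm{Reg}$ plus a remainder, provided that

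$$\mu^2\ge\frac{\lambda+8\sqrt{1-\epsilon^2}}{4\beta(1-\epsilon)}\log4m,\qquad\nu\ge\frac{\log2}\beta.\tag{6}$$

For general $q_*$ this typical set is not available. The following heuristic describes what happens instead.

A feature may be enormous on a set of probability $r/n$ that the sample misses. Selecting it then adds $Br$ to $n\ell_{\lambda,B}$. About $me^{-r}$ features can hide such a set, and their largest correlation with the noise is about $z=\sqrt{2(\log m-r)}$. Lasso can select them with $a_j|\hat\theta_j|\approx1/z$, so that each adds only $\mu/z$ to the codelength. Hence (1) should require

$$\mu\ge B\max_{0\le r\le\log m}r\sqrt{2(\log m-r)}=B\big(\tfrac23\log m\big)^{3/2}.\tag{7}$$

We will prove that this level is necessary and sufficient.

## IV. Main Results

### A. Extension of BC Theory to Arbitrary Covariates

The first tool converts a cost per selected feature into an $\ell_1$ cost.

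*Lemma 1 (Selection Probability):* Let $\pi_j=\Pr(\hat\theta_j\ne0|X)$. For every $X$, $j$ and $z\ge0$,

$$E[\hat\theta_jX_j^T\Upsilon\,|X]=\pi_j\le(z+2)\,E[a_j|\hat\theta_j|\,|X]+e^{-z^2/2}.$$

Summed over $j$, the equality is the degrees-of-freedom formula of [15]. It gives

$$E\big[\tfrac12\|X\hat\theta-F\|^2\big|X\big]=E[\mathrm{Reg}|X]-\nu-\mu E[N(\hat\theta)|X]+\sum_j\pi_j.\tag{8}$$

We need the coordinatewise form so that $z$ can vary with $j$.

The second tool is a two-stage code that may modify each feature before using it. Put

$$b=\sqrt{2B/\lambda},\qquad\eta=\lambda\beta/B,\qquad\delta=\sqrt{2\log(4m)/\eta}.$$

Let $\chi(t)=t^2/2$ for $|t|\le b$, and $\chi(t)=b^2-(2b-|t|)_+^2/2$ otherwise. Then $\chi'$ is 1-Lipschitz, and

$$\min\{\lambda t^2/2,B\}\le\lambda\chi(t),\qquad\chi(t)\le\min\{t^2/2,b^2\}.\tag{9}$$

For a function $g$, define

$$Z(g)=\lambda nE_q\chi(g-f)-\sum_{i=1}^n\chi\big(g(x_i)-f(x_i)\big).$$

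*Definition 1 (Dictionary):* A dictionary is a nonrandom countable family of entries $(g,h,l)$, where $g$ is a function, $h>0$ and $\sum e^{-l}\le1$. An entry is *admissible* for $x^n$ if $nE_qg^2+\sum_ig(x_i)^2\le h^2$.

As in [9], a dictionary may depend on $q_*$, because it is used only in the analysis.

*Lemma 2 (Coding):* Given dictionaries $\mathcal D_1,\dots,\mathcal D_m$, there is $W=W(x^n)\ge0$ with $EW\le(\log3)/\eta$ and the following property. For all $S\subset\{1,\dots,m\}$, all admissible $(g_j,h_j,l_j)\in\mathcal D_j$ with $j\in S$, and all $\theta$,

$$Z\Big(\sum_{j\in S}\theta_jg_j\Big)\le W+\sum_{j\in S}\Big[\delta h_j|\theta_j|+\frac{l_j}\eta\min\Big\{1,\frac{h_j|\theta_j|}\delta\Big\}\Big].$$

The third tool replaces the typical set.

*Lemma 3 (Adaptive Clipping):* For $\epsilon>0$ there is $C=C(\lambda,B,\epsilon)$ with the following property. For all $q_*,n,j$ there are a dictionary $\mathcal D_j$ and, depending on $x^n$, a function $g_j$ and numbers $K_j,U_j,l_j\ge0$ such that:

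1. $nq_*\{g_j(x)\ne x^{(j)}\}\le K_j$ and $\#\{i:g_j(x_i)\ne x_{ij}\}\le U_j$.
2. Either $g_j=0$, or $(g_j,h_j,l_j)$ is an admissible entry of $\mathcal D_j$ for some $h_j\le Ca_j$.
3. The cost $c_j=1+BK_j+b^2U_j+l_j/\eta$ satisfies $E\exp\{c_j/((1+\epsilon)B)\}\le C$.

### B. Application to Lasso With Arbitrary Covariates

*Theorem 1 (Distribution-Free Risk Bound):* Let $\lambda,\epsilon\in(0,1)$ and $B>0$. There is $C=C(\lambda,B,\epsilon)$ such that, if

$$\mu\ge(1+\epsilon)B\big(\tfrac23\log m\big)^{3/2}+C,\qquad\nu\ge C,$$

then (4) holds and, for all $n$, $m$, $q_*$ and $f$,

$$nE\,\ell_{\lambda,B}(\hat\theta)\le\mathrm{Red}.$$

In particular, $nE\,\mathscr H_\lambda(\hat\theta)\le\mathrm{Red}$ when $B=1/(1-\lambda)$.

*Remark:* By (3), the theorem implies the resolvability bound

$$E\,\ell_{\lambda,B}(\hat\theta)\le\inf_\theta\Big\{\tfrac12E_qt_\theta^2+\frac\mu{\sqrt n}\sum_{j:\theta_j\neq0}\sqrt{E_q(x^{(j)})^2}\,|\theta_j|\Big\}+\frac\nu n.$$

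Features outside the support of the comparison vector need not have any finite moment.

*Theorem 2 (Converse):* Let $\lambda,\epsilon\in(0,1)$ and $B>0$.

(a) There is $c>0$ such that the following holds for all sufficiently large $m$. If $n\ge m^{9/10}$, $\nu\le m^c$ and

$$0<\mu\le(1-\epsilon)B\big(\tfrac23\log m\big)^{3/2},$$

then $nE\,\ell_{\lambda,B}(\hat\theta)>\mathrm{Red}$ for some compactly supported $q_*$ and linear $f$. The same is true of $\mathscr H_\lambda$ when $B=1/(1-\lambda)$.

(b) If $m\ge2$ and $(1-1/n)^{m-1}<\lambda$, then for every $\mu>0$ and $\nu$ we have $nE\,d_\lambda(\hat\theta)>\mathrm{Red}$ for some compactly supported $q_*$ and linear $f$.

Part (b) shows that the loss of [9] has to be modified once $q_*$ is arbitrary. The next theorem shows that the order $\sqrt{\log m}$ returns under a condition on the marginals alone.

*Theorem 3 (Bounded Kurtosis):* Suppose that $E_q(x^{(j)})^4\le\Gamma\{E_q(x^{(j)})^2\}^2<\infty$ for every $j$. If

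$$\mu\ge\Big(\sqrt2+8\sqrt{B/(\lambda\beta)}\Big)\sqrt{\log4m}+2,\qquad\nu\ge1+4B/(\lambda\beta),$$

then $nE\,\ell_{\lambda,B}(\hat\theta)\le\mathrm{Red}+nBm\,e^{-n/(8\Gamma)}$ for every $f$.

### C. Application to Lasso With Gaussian Covariates

Now let $q_*=N(0,\Sigma)$ with $\Sigma$ positive definite, and let $f$ be linear, as in [9]. The Kullback–Leibler (KL) divergence is $D(\theta)=\frac12E_qt_\theta^2$. A Gaussian integral gives $d_\lambda=r_\lambda(D)$, where $r_\lambda(D)=\frac1{2\beta}\log(1+2\lambda\beta D)$. Define

$$\psi_\kappa(D)=D-\tfrac12\big(\sqrt{1+2D}-\kappa\big)_+^2,\qquad\kappa_\lambda=\min\{\kappa\ge1:\ r_\lambda\le\psi_\kappa\text{ on }[0,\infty)\}.$$

In terms of $s=\sqrt{1+2D}$,

$$\frac{d\psi_\kappa}{ds}=\min\{s,\kappa\},\qquad\frac{dr_\lambda}{ds}=\frac{\lambda s}{1-\lambda\beta+\lambda\beta s^2}\le\min\Big\{s,\sqrt{\frac\lambda{3\beta}}\Big\}.$$

Hence $\kappa_\lambda^2\le\max\{1,\lambda/(3\beta)\}$, and $\kappa_\lambda=1$ for $\lambda\le3/4$.

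*Theorem 4 (Gaussian Regret and Risk Bounds):* Let $\epsilon\in(0,1)$.

(a) Let $\kappa\ge1$ and $\mu\ge(1+\epsilon)\kappa\sqrt{2\log4m}$. There is $c=c(\kappa,\epsilon)>0$ such that, for all $\tau\ge0$,

$$\Pr\big\{(1-\epsilon)n\psi_\kappa(D(\hat\theta))>\mathrm{Reg}-\nu+\tau\big\}\le12e^{-c\tau}+(m+12)e^{-cn}.$$

(b) There is $C=C(\lambda,\epsilon)$ such that, if $\mu\ge(1+\epsilon)\kappa_\lambda\sqrt{2\log4m}$, $\nu\ge C$ and $n\ge C\log4m$, then

$$nE\,d_\lambda(\hat\theta)\le\mathrm{Red}.$$

*Theorem 5 (Gaussian Converse):* Fix $0<\kappa<\kappa_\lambda$. Let $n,m\to\infty$ with $\log n=o(\log m)$ and $\log m=o(n)$. Suppose that $0<\mu\le\kappa\sqrt{2\log m}$ and $\nu=o(n)$. Then eventually $nE\,d_\lambda(\hat\theta)>\mathrm{Red}$ for some $\Sigma$ and $\theta^*$.

*Remark:* Condition (6) corresponds to $\kappa^2\ge(8+\lambda)/(8\beta)$, which exceeds $\kappa_\lambda^2$ for every $\lambda$. For $\lambda=1/2$, the required $\mu^2$ falls from $4.25\log4m$ to essentially $2\log4m$. Moreover, $\psi_\kappa(D)=D$ for $D\le(\kappa^2-1)/2$, so part (a) controls the KL divergence itself in that range. We do not claim to improve the constant $\nu$ or the tail exponent of [9].

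## V. Proofs of Theorems and Lemmas

### A. Proof of Lemma 1

If $a_j=0$ then $\hat\theta_j=0$, so assume $a_j>0$. The estimator is the lexicographic minimizer of

$$\Psi_Y(\theta)=\big(\tfrac12\|Y-X\theta\|^2+\mu N(\theta),\,|\theta_1|,\dots,|\theta_m|\big).$$

All components are convex, so a local lexicographic minimizer is global.

Suppose that $\hat\theta_j>0$ and $t>-\hat\theta_j$, and let $e_j$ be the $j$th unit vector. The difference $\Psi_{Y+tX_j}(\hat\theta+te_j+v)-\Psi_Y(\hat\theta+v)$ is constant for small $v$. Therefore

$$\hat\theta(Y+tX_j)=\hat\theta(Y)+te_j.$$

Let $\zeta=X_j^T\Upsilon/a_j\sim N(0,1)$, and condition on the component of $\Upsilon$ orthogonal to $X_j$. The last identity forces $a_j(\hat\theta_j)_+=(\zeta-c)_+$ for some $c\in(-\infty,\infty]$. In the same way, $a_j(\hat\theta_j)_-=(-\zeta-c')_+$. Since $E[\zeta(\zeta-c)_+]=\bar\Phi(c)$, the equality of the lemma follows.

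Let $e(c)=E[\zeta-c\,|\,\zeta>c]$. The excess has density proportional to $e^{-cu-u^2/2}$ on $u>0$, so $e(c)$ is decreasing. Also $e(0)<1$. For $z\ge0$,

$$E(\zeta-z)_+^2=2\int_z^\infty e(c)\bar\Phi(c)\,dc\le2E(\zeta-z)_+.$$

Thus $\bar\Phi(z)=E[\zeta(\zeta-z)_+]\le(z+2)E(\zeta-z)_+$, and so $e(c)\ge1/(z+2)$ for $c\le z$. For every $c$, we conclude that

$$\bar\Phi(c)\le(z+2)E(\zeta-c)_++\bar\Phi(z).$$

Add the inequalities for $c$ and $c'$, remove the conditioning, and use $2\bar\Phi(z)\le e^{-z^2/2}$. ∎

### B. Proof of Lemma 2

We combine the exponential argument of [2] with the randomized rounding of [6].

Since $0\le\chi\le b^2$ and $\eta b^2/2=\beta$, we have $e^{-\eta\chi}\le1-\eta\chi+\eta^2\chi^2/2\le1-\eta\lambda\chi$. Hence $Ee^{\eta Z(g)}\le1$ for every nonrandom $g$.

A codeword consists of $k\in\mathbb Z^m$ and an entry of $\mathcal D_j$ for each $j$ with $k_j\ne0$. It represents the function $g=\sum_j\delta k_jg_j/h_j$ and has length

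$$\mathcal L=\sum_{j:k_j\ne0}\big(l_j+|k_j|\log4m\big).$$

The Kraft sum is at most $(1+2/(4m-1))^m<2$. Put $W=\sup(Z(g)-\mathcal L/\eta)_+$, where the supremum is over codewords. Then $Ee^{\eta W}\le3$, so $EW\le(\log3)/\eta$.

Round each $\theta_j$, independently and without bias, to a neighboring point $\tilde\theta_j$ of $(\delta/h_j)\mathbb Z$. Then

$$E|\tilde\theta_j|=|\theta_j|,\qquad\mathrm{Var}\,\tilde\theta_j\le\frac{\delta|\theta_j|}{h_j},\qquad\Pr(\tilde\theta_j\ne0)\le\min\Big\{1,\frac{h_j|\theta_j|}\delta\Big\}.$$

Because $\chi'$ is 1-Lipschitz and the entries are admissible,

$$Z\Big(\sum\theta_jg_j\Big)\le E_{\tilde\theta}Z\Big(\sum\tilde\theta_jg_j\Big)+\frac12\sum h_j^2\,\mathrm{Var}\,\tilde\theta_j\le W+\frac{E_{\tilde\theta}\mathcal L}\eta+\frac\delta2\sum h_j|\theta_j|.$$

The claim follows from $\log(4m)/(\eta\delta)=\delta/2$. ∎

The same rounding proves the assertion about (4). Use the grids $(\mu/a_j)\mathbb Z$ for the nonzero columns, with codelength $\|k\|_1\log4m+\log2$. Rounding increases $\frac12\|Y-X\theta\|^2$ by at most $\mu N(\theta)/2$ on average, and the mean codelength is at most $\mu N(\theta)/2+\nu$. So $-\log p_2$ dominates the length of a two-stage code.

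### C. Proof of Lemma 3

We drop the index $j$ and write $\xi=x^{(j)}$ and $\xi_i=x_{ij}$. Let $M=nq_*\{\xi\ne0\}$ and $\bar k=\max\{1,\lceil M\rceil\}$.

The function $T\mapsto nE_q\min\{\xi^2/T^2,1\}$ is continuous and nonincreasing on $(0,\infty)$, with limits $M$ and $0$. For each integer $1\le k<\bar k$, choose $T_k$ at which it equals $k$, and set $u_k(\xi)=\min\{\xi^2/T_k^2,1\}$. Put $u_0=0$, $T_{\bar k}=0$ and $u_{\bar k}=1\{\xi\ne0\}$. Then

$$0=u_0\le\dots\le u_{\bar k}\le1,\qquad nE_q(u_k-u_{k-1})\le1.$$

The clipped feature $\xi^{[k]}=\mathrm{sign}(\xi)\min\{|\xi|,T_k\}$ satisfies

$$(\xi^{[k]})^2=T_k^2u_k,\qquad1\{\xi^{[k]}\ne\xi\}\le u_k.\tag{10}$$

Let the dictionary consist of

$$\big(\xi^{[k]},\ T_k\sqrt{k+v},\ \log(k(k+1))+v\big),\qquad1\le k<\bar k,\quad v=1,2,\dots$$

Let $\gamma\in(0,1)$ be chosen below, and take $\Lambda>1$ with $(1+\log\Lambda)/\Lambda\le\gamma$. Put $V_k=\sum_iu_k(\xi_i)$. Let $K$ be the first $k\ge1$ such that $V_k\ge k/\Lambda$ or $k=\bar k$. Define

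$$g=\xi^{[K]},\qquad U=V_K,\qquad l=\log(K(K+1))+\lceil U\rceil.$$

Property 1 follows from (10). If $K=\bar k$, then $g=0$. Otherwise the entry with $k=K$ and $v=\lceil U\rceil$ is admissible, and

$$h^2\le T_K^2(2K+U)\le(2\Lambda+1)T_K^2U\le(2\Lambda+1)a^2.$$

This proves property 2.

For $u\in[0,1]$ we have $\Lambda^{-u}\le1-(1-1/\Lambda)u$. Hence, for $1\le k<\bar k$,

$$\Pr(K>k)\le\Pr(V_k<k/\Lambda)\le\Lambda^{k/\Lambda}e^{-k(1-1/\Lambda)}\le e^{-(1-\gamma)k}.$$

Similarly, $\Delta_k=V_k-V_{k-1}$ satisfies $Ee^{s\Delta_k}\le\exp(e^s-1)$ for $s\ge0$.

The definition of $K$ gives $U\le\gamma K+\Delta_K$. Also $\log(K(K+1))\le\gamma K+C_\gamma$. With $C_0=b^2+2/\eta$, the cost therefore satisfies

$$\frac c{(1+\epsilon)B}\le\alpha K+s\Delta_K+C',\qquad\alpha=\frac{1+C_0\gamma/B}{1+\epsilon},\quad s=\frac{C_0}B,$$

where $C'$ depends only on $\lambda,B,\gamma$. Choose $\gamma$ so small that $\alpha<(1-\gamma)^2$. By Hölder's inequality,

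$$Ee^{\alpha K+s\Delta_K}\le\sum_{k=1}^{\bar k}e^{\alpha k}\Pr(K\ge k)^{1-\gamma}\big(Ee^{s\Delta_k/\gamma}\big)^\gamma.$$

The right side is bounded by a convergent geometric series that depends only on $\lambda,B,\epsilon$. This proves property 3. ∎

### D. Proof of Theorem 1

Apply Lemma 3 with $\epsilon/4$, and call its constant $C_1$. Put $B'=(1+\epsilon/2)B$ and $\omega_j=c_j/B'$. Then $E[\omega_je^{\omega_j}]\le C_2$ for some $C_2=C_2(\lambda,B,\epsilon)$.

Let $S$ be the support of $\hat\theta$, and let $g=\sum_{j\in S}\hat\theta_jg_j$. We have $g(x)=x^T\hat\theta$ unless $g_j(x)\ne x^{(j)}$ for some $j\in S$. By (9) and property 1,

$$n\ell_{\lambda,B}(\hat\theta)\le\lambda nE_q\chi(g-f)+B\sum_{j\in S}K_j,$$

$$\sum_i\chi\big(g(x_i)-f(x_i)\big)\le\tfrac12\|X\hat\theta-F\|^2+b^2\sum_{j\in S}U_j.$$

Apply Lemma 2 to those $j\in S$ with $g_j\ne0$. We obtain

$$n\ell_{\lambda,B}(\hat\theta)\le\tfrac12\|X\hat\theta-F\|^2+W+C_1\delta N(\hat\theta)+\sum_{j\in S}(c_j-1).$$

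Both $W$ and $c_j$ depend only on $X$. Hence (8) gives

$$E[n\ell_{\lambda,B}(\hat\theta)|X]\le E[\mathrm{Reg}|X]-\nu+W-(\mu-C_1\delta)E[N(\hat\theta)|X]+B'\sum_j\omega_j\pi_j.\tag{11}$$

Let $L=\log m$. If $\omega_j<L$, use Lemma 1 with $z=\sqrt{2(L-\omega_j)}$ and the maximum computed in (7). If $\omega_j\ge L$, use $\pi_j\le1\le e^{\omega_j}/m$. In both cases,

$$\omega_j\pi_j\le\big\{(2L/3)^{3/2}+2L\big\}E[a_j|\hat\theta_j|\,|X]+\frac{\omega_je^{\omega_j}}m.$$

Suppose that

$$\mu\ge B'\big\{(2L/3)^{3/2}+2L\big\}+C_1\delta,\qquad\nu\ge\frac{\log3}\eta+B'C_2.\tag{12}$$

Then the total coefficient of $E[N(\hat\theta)|X]$ in (11) is nonpositive. Dropping this term and averaging over $X$ gives the risk bound.

Finally, $L$, $\delta$ and $\sqrt{\log4m}$ are $o(L^{3/2})$. So the hypothesis implies (12) and (4) when $C$ is large enough. The statement about $\mathscr H_\lambda$ follows from (5). ∎

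### E. Proof of Theorem 2

*Part (a): the distribution.* Fix $\gamma\in(0,1/100)$, to be chosen at the end. Put

$$r=\tfrac23\log m,\qquad s=\sqrt{(1-3\gamma)r},\qquad k=m^{1/3}\bar\Phi(s)=m^{\gamma+o(1)},$$

$$\rho=\gamma,\qquad\tau=\sqrt{1-\rho^2},\qquad A=\frac{(1+\gamma)\rho k}{\tau s},\qquad M=\lfloor m^{4/5}\rfloor,\qquad p=\frac{3r}n.$$

All $o(1)$ terms refer to $m\to\infty$ and are uniform in the permitted $n$ and $\mu$.

Draw a label $J$ that equals $0$ or $*$ with probability $1/3$ each, and is otherwise uniform on $\{1,\dots,M\}$. Independently, draw i.i.d. variables $\xi_j$ that equal $0$ with probability $1-p$ and are otherwise uniform on $[1,2]$. Let $\iota(j)=1+(j\bmod M)$. For a large number $R$, define

$$x^{(j)}=\sqrt{3/n}\,\big(\rho\,1\{J=0\}+\tau\sqrt M\,1\{J=\iota(j)\}\big)+R\xi_j1\{J=*\},\qquad j\le m-2,$$

$$x^{(m-1)}=R\,1\{J=*\},\qquad x^{(m)}=x^{(m-1)}+\sqrt{3/n}\,1\{J=0\}.$$

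Take $\theta^*=A(e_m-e_{m-1})$. Then $f=A\sqrt{3/n}\,1\{J=0\}$, and $Y$ does not depend on $R$.

Let $G$ be the set of $j\le m-2$ such that $\xi_j=0$ at every sample point with label $*$. Let $\mathcal E$ be the event on which the following three conditions hold.

- Every label count is within a factor $1\pm m^{-1/30}$ of its mean.
- $|G|$ is within $m^{1/4}$ of its conditional mean given the labels.
- The map $\iota$ is injective on $G$.

Each label count has mean at least $m^{1/10}/3$. By Chernoff's bound, the first condition fails with probability smaller than any power of $1/m$. Given labels that satisfy it, the indices belong to $G$ independently with probability $(1+o(1))m^{-2/3}$. Chebyshev's inequality and a union bound over the $O(m^{6/5})$ pairs with equal $\iota$ now give $\Pr(\mathcal E^c)=O(m^{-2/15})$. On $\mathcal E$ we have $|G|=(1+o(1))m^{1/3}$.

Let $v_c\in\mathbb R^n$ be the normalized indicator of the rows with label $c$. On $\mathcal E$,

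$$X_j/a_j=\rho_jv_0+\tau_jv_{\iota(j)}\quad(j\in G),\qquad F=A'v_0,$$

where $\rho_j/\rho$, $\tau_j/\tau$ and $A'/A$ are all $1+O(m^{-1/30})$.

*The redundancy.* On $\mathcal E$, use (3) with $a_j\theta_j=A'/\sum_{i\in G}\rho_i$ for $j\in G$, and $\theta_j=0$ otherwise. Then $N(\theta)=(1+o(1))A/\rho$ and $\|X\theta-F\|^2\le N(\theta)^2/|G|=o(1)$. Off $\mathcal E$, use $\theta=0$ and $\|F\|^2\le3A^2$. Since $A^2\Pr(\mathcal E^c)=o(1)$, we obtain, uniformly in $R$,

$$\mathrm{Red}\le\nu+\frac{(1+\gamma+o(1))\mu k}{\tau s}+o(1)\le\nu+\Big\{\frac{(1-\epsilon)(1+\gamma)}{\tau\sqrt{1-3\gamma}}+o(1)\Big\}Brk.\tag{13}$$

*The selected features.* Fix a sample in $\mathcal E$ and let $R\to\infty$. For $j\notin G$, we have $a_j\to\infty$, and $X_j/a_j$ converges to a vector supported on the rows with label $*$. The columns in $G$ vanish on these rows.

By (2), the vector $(a_j\hat\theta_j)_j$ stays bounded, so $\hat\theta_j\to0$ for $j\notin G$. Every limit point of this vector minimizes the limiting lasso criterion. That criterion splits into a problem for $G$ and a problem for its complement. The first is strictly convex, so $a_j\hat\theta_j\to\alpha_j$ for $j\in G$, where $\alpha$ is its solution.

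Put $z_j=v_{\iota(j)}^T\Upsilon$ and $u=A'+v_0^T\Upsilon-\sum_G\rho_j\alpha_j$. The $z_j$ are i.i.d. standard normal, and the optimality conditions give

$$(\alpha_j)_+=(\tau_jz_j+\rho_ju-\mu)_+/\tau_j^2.\tag{14}$$

Let $u_*=(\mu-\tau s)/\rho=O(r^{3/2})$ and $s_j=(\mu-\rho_ju_*)/\tau_j$. Then $s_j=s+o(1/s)$, so $\bar\Phi(s_j)=(1+o(1))\bar\Phi(s)$.

The identity $\bar\Phi(s_j)=s_jE(z_j-s_j)_++E(z_j-s_j)_+^2$ bounds both moments of $(z_j-s_j)_+$. By Chebyshev's inequality, with conditional probability $1-o(1)$ we have $|v_0^T\Upsilon|\le r$ and

$$\sum_{j\in G}\frac{\rho_j}{\tau_j}(z_j-s_j)_+\le\Big(1+\frac\gamma2\Big)\frac{\rho k}{\tau s},\qquad\#\{j\in G:z_j>s_j\}\ge(1-\gamma)k.$$

On this event, suppose that $u\le u_*$. Then (14) gives $\alpha_j\le(z_j-s_j)_+/\tau_j$, and hence

$$u\ge\Big(\frac\gamma2-o(1)\Big)\frac{\rho k}{\tau s}-r>u_*.$$

This is a contradiction. So $u>u_*$, and (14) shows that at least $(1-\gamma)k$ of the $\alpha_j$ are positive.

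*The risk.* At a fresh point with label $*$, we have $f(x)=0$ and $x^T\hat\theta/R\to\sum_G\xi_j\alpha_j/a_j$. This limit is almost surely nonzero if some $\xi_j\alpha_j$ is nonzero. Thus $|t_{\hat\theta}|\to\infty$ on a set of probability at least

$$\tfrac13\big\{1-(1-p)^{(1-\gamma)k}\big\}=(1-\gamma-o(1))\,rk/n.$$

By Fatou's lemma,

$$\liminf_{R\to\infty}nE\,\ell_{\lambda,B}(\hat\theta)\ge(1-\gamma-o(1))Brk.$$

The same bound holds for $\mathscr H_\lambda$ with $B=1/\beta$. For small $\gamma$ and $c=\gamma/2$, it exceeds (13). A sufficiently large $R$ completes the proof of (a).

*Part (b).* For $j<m$, let $x^{(j)}=e^{R\omega_j}$ with $\omega_j$ i.i.d. uniform on $[1,2]$. Let $x^{(m)}=x^{(1)}+A$ with $A>1$, and let $\theta^*=e_m-e_1$. Then $f=A$ on the support of $q_*$.

As $R\to\infty$, the first $m-1$ normalized columns converge to coordinate vectors at independent uniformly distributed rows. In (3), use one such column to fit each row that is covered. Dominated convergence gives

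$$\limsup_{R\to\infty}\mathrm{Red}\le\nu+\mu nA+n(1-1/n)^{m-1}A^2/2.$$

By (2), $\hat\theta_m\to0$. Hence $t_{\hat\theta}(x)=\sum_{j<m}c_jx^{(j)}-A+o(1)$ for some coefficients $c_j$.

For a fresh $x$, the logarithms of the nonzero $|c_jx^{(j)}|$ are independent, with densities at most $1/R$. So, with probability $1-O(1/R)$ uniformly in $c$, the largest of these terms is at least $2m$ times each of the others and lies outside $[1/2,6A]$. The sum then lies outside $[1,3A]$.

It follows that $\liminf_Rd_\lambda(\hat\theta)\ge\lambda(A-1)^2/2$. Apply Fatou's lemma, take $A$ large, and then take $R$ large. ∎

### F. Proof of Theorem 3

Let $s_j^2=Ea_j^2$, and ignore features with $s_j=0$. Use the dictionary $\{(x^{(j)},2^ks_j,k\log2):k\ge1\}$. Let $k_j$ be the least admissible $k$. Then $h_j\le2\sqrt{s_j^2+a_j^2}$, and so $E2^{k_j}\le2\sqrt2$. Also, $l_j\le\log m+2^{k_j}/m$.

Chernoff's method with $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives $\Pr(a_j^2<s_j^2/2)\le e^{-n/(8\Gamma)}$. If none of these $m$ events occurs, then $h_j\le2\sqrt3\,a_j$ for all $j$. In that case (9) and Lemma 2 give

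$$n\ell_{\lambda,B}(\hat\theta)\le\tfrac12\|X\hat\theta-F\|^2+W+3\sqrt3\,\delta N(\hat\theta)+\frac1{m\eta}\sum_j2^{k_j}.$$

The right side is always nonnegative, and the left side never exceeds $nB$. So the inequality holds for every sample after adding $nB$ times the indicator of the exceptional event.

Now use (8) and Lemma 1 with $z=\sqrt{2\log m}$. The theorem follows because $3\sqrt6<8$ and $\log3+2\sqrt2<4$. ∎

### G. Proof of Theorem 4

*Part (a).* Put $\gamma=\epsilon/4$, $z=\sqrt{2\log4m}$, $\varrho=\kappa\sqrt{(1+\gamma)n}$ and $N_*(\theta)=\sum_j\sqrt{\Sigma_{jj}}\,|\theta_j|$.

Except with probability $me^{-cn}$, we have $a_j^2\ge(1-\gamma)n\Sigma_{jj}$ for all $j$. Then $\varrho zN_*\le\mu N$. It is therefore enough to show that, except with probability $12e^{-c\tau}+12e^{-cn}$,

$$\inf_\theta\Big\{\frac{\|Y-X\theta\|^2-\|\Upsilon\|^2}2+\varrho zN_*(\theta)-(1-4\gamma)n\psi\Big\}\ge-\tau,\tag{15}$$

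where $\psi=\psi_\kappa(D(\theta))$.

Let $t=\Sigma^{1/2}(\theta^*-\theta)$ and $\mathbf G=X\Sigma^{-1/2}$. Then $D=\|t\|^2/2$ and

$$\tfrac12\|Y-X\theta\|^2\ge\max_{\|v\|\le\varrho}\big\{v^T(\Upsilon+\mathbf Gt)-\|v\|^2/2\big\}.$$

Apply Lemma 4 conditionally on $\Upsilon$, with $t$ in balls of increasing radius. At the cost of a factor 2 in probability, we may replace $v^T\mathbf Gt$ by $\|t\|g^Tv+\|v\|h^Tt$, where $g$ and $h$ are independent standard Gaussian vectors.

As in [5], we use concentration to make $\mu$ independent of the confidence level. The set

$$\mathcal K=\big\{h:\ |(\Sigma^{1/2}h)_j|\le z\sqrt{\Sigma_{jj}}\text{ for all }j,\quad h^T\Sigma^{1/2}\theta^*\ge0\big\}$$

has Gaussian measure at least $1/4$, by a union bound and symmetry. Let $d$ be the distance from $h$ to $\mathcal K$. Then $Ee^{d^2/4}\le4$ by Lemma 5, and $h^Tt\ge-zN_*(\theta)-d\|t\|$.

Define $Q(u)=\max_{0\le a\le\varrho}(a\sqrt u-a^2/2)$. After the replacement, the expression in (15) is at least

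$$Q\big(\big\|\Upsilon+\|t\|g\big\|^2\big)-\tfrac12\|\Upsilon\|^2-\varrho d\|t\|-(1-4\gamma)n\psi.\tag{16}$$

Except with probability $6e^{-cn}$, we have $\|g\|^2\ge(1-\gamma)n$, $\|\Upsilon\|^2\le(1+\gamma)n$ and $\varrho d\le\gamma n$. Assume these inequalities, and put $\zeta=\Upsilon^Tg/\|g\|\sim N(0,1)$. Then

$$\big\|\Upsilon+\|t\|g\big\|^2+\zeta^2/\gamma\ge\|\Upsilon\|^2+2(1-\gamma)^2nD.$$

The function $Q$ is nondecreasing and $\frac12$-Lipschitz. In particular, $Q(u+\Delta)-u/2$ is nonincreasing in $u$. Replacing $\|\Upsilon\|^2$ by $(1+\gamma)n$, we find that the first two terms of (16) are at least

$$(1+\gamma)n\,\psi_\kappa\Big(\frac{(1-\gamma)^2D}{1+\gamma}\Big)-\frac{\zeta^2}{2\gamma}\ge(1-\gamma)^2n\psi-\frac{\zeta^2}{2\gamma}.$$

The last step uses the concavity of $\psi_\kappa$ and $\psi_\kappa(0)=0$.

Next, $\psi\ge\psi_1(D)=\sqrt{1+\|t\|^2}-1$, so $\|t\|\le\sqrt{2\psi}+\psi$. Hence

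$$\varrho d\|t\|\le2\gamma n\psi+\kappa^2d^2/\gamma.$$

Thus (16) is at least $-(\zeta^2/2+\kappa^2d^2)/\gamma$ for all $t$. This exceeds $-\tau$ except with probability $6e^{-c\tau}$, which proves (15).

*Part (b).* Let $\kappa=(1+\epsilon/3)\kappa_\lambda$. The ratio $r_\lambda/\psi_\kappa$ is continuous and less than 1 on $(0,\infty)$. Its limits at $0$ and $\infty$ are $\lambda$ and $0$. So there is $\epsilon'\in(0,\epsilon/3)$ with $(1+\epsilon')r_\lambda\le(1-\epsilon')\psi_\kappa$.

Put $\mathrm{Reg}_0=\mathrm{Reg}-\nu$, $\mathrm{Red}_0=\mathrm{Red}-\nu$ and $V=(1+\epsilon')nd_\lambda(\hat\theta)-\mathrm{Reg}_0$. Apply part (a) with $\epsilon'$. For $n\ge C\log4m$ with $C$ large,

$$EV\le\int_0^n\Pr(V>\tau)\,d\tau+E[V1\{V>n\}]\le C_1+e^{-cn/3}(EV_+^2)^{1/2}.\tag{17}$$

Let $S=\|\Sigma^{1/2}\theta^*\|$ and $\Xi=\max_j\sqrt{\Sigma_{jj}}/a_j$. Then $E\Xi^2\le m/(n-2)$. By (2), $\sqrt{2D(\hat\theta)}\le S+\Xi\|Y\|^2$. Therefore

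$$\beta d_\lambda(\hat\theta)\le\log(1+S+\Xi\|Y\|^2)\le S+\Xi+\|Y\|.$$

Since $\mathrm{Reg}_0\ge-\|\Upsilon\|^2/2$, it follows that $(EV_+^2)^{1/2}\le C_2n^{3/2}\sqrt m\,(1+S)$.

On the other hand, $\mu\ge1$ and $N(\theta)\ge\|X\theta\|$ imply $\mathrm{Reg}_0\ge\|Y\|-(1+\|\Upsilon\|^2)/2$. Hence $\mathrm{Red}_0+n\ge E|y_1|\ge(1+S)/2$. Now (17) becomes

$$(1+\epsilon')nE\,d_\lambda(\hat\theta)\le\mathrm{Red}_0+C_1+\epsilon_n(\mathrm{Red}_0+n),$$

where $\epsilon_n=2C_2n^{3/2}\sqrt m\,e^{-cn/3}$. For $C$ large, $\epsilon_n\le\min\{\epsilon',1/n\}$. Dividing by $1+\epsilon_n$ gives $nE\,d_\lambda(\hat\theta)\le\mathrm{Red}_0+C_1+1\le\mathrm{Red}$. ∎

### H. Proof of Theorem 5

There is $A\ge0$ with $r_\lambda(A^2/2)>\psi_\kappa(A^2/2)$. For $\kappa<1$ take $A=0$, and for $\kappa\ge1$ use the definition of $\kappa_\lambda$.

Let $x^{(1)},\dots,x^{(m-1)},g$ be i.i.d. standard normal. Put $x^{(m)}=x^{(1)}+g/R$ and $\theta^*=AR(e_m-e_1)$, so that $f=Ag$. By (2), $\hat\theta_m$ stays bounded as $R\to\infty$. Since $2D(\hat\theta)\ge(A-\hat\theta_m/R)^2$, Fatou's lemma gives

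$$\liminf_{R\to\infty}E\,d_\lambda(\hat\theta)\ge r_\lambda(A^2/2).\tag{18}$$

The vector $Y$ is independent of $X_1,\dots,X_{m-1}$, and $E\|Y\|^2=ns^2$ with $s=\sqrt{1+A^2}$. Define $z$ by $(m-1)\bar\Phi(z)=n$, so that $z=(1+o(1))\sqrt{2\log m}$. Put $\zeta_j=X_j^TY/\|Y\|$ and $\alpha=(1-\kappa/s)_+$. We bound the minimum in $\mathrm{Reg}$ by its value at

$$\theta_j=\frac{\alpha\|Y\|\,1\{\zeta_j>z\}}{(m-1)\varphi(z)}\quad(j<m),\qquad\theta_m=0.$$

Given $Y$, the vectors $\theta_jX_j$ are independent, and their sum has mean $\alpha Y$. We also have $(m-1)\varphi(z)\ge zn$ and

$$E\big[\|X_j\|^2\,\big|\,Y,\zeta_j>z\big]=n+z\varphi(z)/\bar\Phi(z)=(1+o(1))n.$$

It follows that

$$E\big[\|X\theta-\alpha Y\|^2\big|Y\big]\le(1+o(1))\frac{\|Y\|^2}{z^2},\qquad E[N(\theta)|Y]\le(1+o(1))\frac{\alpha\sqrt n\,\|Y\|}z.$$

Therefore, uniformly in $R$,

$$\frac{\mathrm{Red}}n\le\frac{(1-\alpha)^2s^2-1}2+\kappa\alpha s+o(1)=\psi_\kappa(A^2/2)+o(1).$$

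Comparison with (18) completes the proof. ∎

## VI. Conclusion

Lasso with column normalization is a BC-proper MDL estimator for every covariate distribution, for the truncated Rényi loss and in particular for the squared Hellinger distance. The smallest regularization constant that guarantees this is $(1+o(1))B(\frac23\log m)^{3/2}$. For Gaussian covariates and the untruncated Rényi divergence, it is $(1+o(1))\kappa_\lambda\sqrt{2\log m}$. The distribution-free bound is proved in expectation and relies on Gaussian noise through Lemma 1. We leave open a high-probability version with the same constant and the extension to other noise distributions.

## Appendix: Gaussian Inequalities

*Lemma 4 (Gordon's Inequality, in the form of [13, Theorem 3]):* Let $\mathbf G\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ have independent standard normal entries. Let $\mathcal T\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$ be compact, and let $\Psi$ be continuous. For every real $c$,

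$$\Pr\Big\{\min_{t\in\mathcal T}\max_{v\in\mathcal V}\big[v^T\mathbf Gt+\Psi(t,v)\big]<c\Big\}\le2\Pr\Big\{\min_{t\in\mathcal T}\max_{v\in\mathcal V}\big[\|t\|g^Tv+\|v\|h^Tt+\Psi(t,v)\big]\le c\Big\}.$$

*Lemma 5 ([10]):* If $h$ is a standard Gaussian vector and $\mathcal K$ is a closed set, then $E\exp\{\mathrm{dist}(h,\mathcal K)^2/4\}\le1/\Pr(h\in\mathcal K)$.
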